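# The Generalized Complementarity Problem: Order-Convexity and the Complexity of Least Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized complementarity problem is studied on the unit cube when the vertical block Z-matrix is replaced by nonlinear Z-functions. A nonempty feasible region still has a least element, but it need not be convex. Suppose the underlying isotone map is convex along nonnegative directions, its values and slopes are at most $L$, and its tangents can be computed efficiently. It is shown that, in time polynomial in the problem size and $\log(L/\varepsilon)$, one can either prove infeasibility or find an $\varepsilon$-feasible point below every feasible point. Convexity may also fail at polynomially many known thresholds. This condition is sharp for linear Z-inequalities combined with any fixed finite set of continuous isotone piecewise polynomial functions, with rational data and polyhedral pieces. If it fails, approximate feasibility with $\varepsilon$ given in binary is NP-hard. One concave quadratic inequality suffices for hardness. For piecewise linear functions the classification holds for exact solutions.

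**Key words:** Complementarity problems, Z-functions, least element theory, order-convexity, computational complexity

## 1. Introduction

The generalized linear complementarity problem (GLCP) of Cottle and Dantzig [6] is NP-complete. Ebiefung and Kostreva [8] showed that for a vertical block Z-matrix, a nonempty feasible region has a least element, this element is a solution, and one linear program finds it. They stressed the value of knowing which complementarity problems can do without the methods of global optimization. Their argument uses two properties of the feasible region: it is closed under componentwise minima, and it is convex. For nonlinear Z-functions only the first survives. In this paper we ask how much of the second is needed, and we answer the question for piecewise polynomial data with polyhedral pieces.

Let $B=[0,1]^n$. A function $f$ is *isotone* if $x\le y$ implies $f(x)\le f(y)$. Given isotone functions $f_i^j:B\to R$ ($j=1,\dots,n$; $i=1,\dots,m_j$), the generalized complementarity problem considered here is to find $z\in B$ such that

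$$w_i^j=z_j-f_i^j(z)\ge 0\quad\text{for all } i,j, \tag{1}$$

$$z_j\prod_{i=1}^{m_j}w_i^j=0\quad (j=1,\dots,n). \tag{2}$$

Put $F_j=\max_i f_i^j$ and denote the problem by GCP$(F)$. A Lipschitz function that is nonincreasing in every variable other than $z_j$ takes the form of $w_i^j$ after division by a Lipschitz constant. In particular, affine $f_i^j$ give the GLCP with a vertical block Z-matrix, restricted to $B$. In the generalized Leontief model [7], nonlinear $f_i^j$ describe input requirements that vary with the scale of production.

The relevant property turns out to be *order-convexity*, that is, convexity on segments with comparable endpoints. The function $z_1z_2$ has it, although the inequality $z_3\ge z_1z_2$ defines a nonconvex set. We give an algorithm that decides feasibility to tolerance $\varepsilon$, in time polynomial in the problem size and $\log(1/\varepsilon)$, for order-convex $F$ with efficiently computable tangents and exponentially bounded values and slopes. Order-convexity may also fail at polynomially many known thresholds, such as capacity limits.

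We then prove a converse. Take any continuous isotone piecewise polynomial function, with rational data and polyhedral pieces, that is not order-convex between thresholds. Allowing it alongside linear Z-inequalities makes the same task NP-hard. Thus, if P $\ne$ NP, an isotone polynomial leads to a tractable problem exactly when its Hessian is copositive on the cube.

Tamir [18] established the existence of least solutions for continuous Z-functions. Algorithms for square Z-matrices, without and with upper bounds, are due to Chandrasekaran [4] and Pang [16]. Bodirsky and Mamino [3] gave a polynomial algorithm for a restricted class of disjunctions of linear Z-inequalities. Monotone convergence of Newton's method for order-convex maps is classical [15], but it can be exponentially slow in the dimension, even for polynomials with nonnegative coefficients [9].

The closest earlier result we know is that of Etessami, Stewart and Yannakakis [10]. They approximate the least fixed point in polynomial time for maxima, or minima, of polynomials whose coefficients are nonnegative and sum to at most one. Their guarantee is stronger than ours on that class, and they too solve linearized systems by linear programming. Other methods assume that $F$ is nonexpansive [1] or a contraction in the maximum norm; see [5] for the recent polynomial algorithms in the latter case, which stem from work of OpenAI and of Fearnley. Our algorithm assumes neither, and it needs no feasible starting point. We know of no earlier polynomial bound for general order-convex maps. On the negative side, Pardalos and Vavasis [17] proved that one concave quadratic term makes linear programming NP-hard. We show that this persists within least element theory.

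Section 2 fixes the terminology. Section 3 contains the algorithm and then the classification. Section 4 summarizes the results and their limits.

## 2. Definitions and Notation

Vectors are compared componentwise, and $x\vee y$ is the componentwise maximum. We write $e$ for the vector of ones, $e^j$ for the $j$-th unit vector, and $\|\cdot\|$ for the maximum norm. Rational numbers are encoded in binary. The symbol $2^{\rm poly}$ stands for a bound that can be computed in polynomial time. A symmetric matrix $H$ is *copositive* if $v^THv\ge0$ for all $v\ge0$.

DEFINITION 1. For real $t$, let
$$T(t)=\{z\in B: z\ge F(z)-te\}.$$
If $T(t)\neq\emptyset$, let $z(t)$ be its componentwise infimum.

Since $F(z(t))-te\le F(z)-te\le z$ for every $z\in T(t)$, the point $z(t)$ belongs to $T(t)$. The point $0\vee(F(z(t))-te)$ lies below $z(t)$ and also belongs to $T(t)$, so the two are equal. Hence $z(t)$ is the least solution of GCP$(F-te)$.

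DEFINITION 2. A *level function* is an isotone map $\lambda:B\to\{0,\dots,k\}$. Two points are *linked* if they are comparable and have the same level. Let $L\ge2$ be an integer with $F\le Le$ on $B$. A *tangent oracle* for $F$, with parameters $k$ and $L$, takes a rational $x\in B$, an index $j$ and a rational $\eta>0$. It returns $\lambda(x)$ and a rational isotone affine function $g$ with $e^T\nabla g\le L$ such that

$$g(x)\ge F_j(x)-\eta,\qquad g(y)\le F_j(y)\ \text{ for all } y\in B \text{ linked to } x. \tag{3}$$

The oracle is assumed to run in time polynomial in the sizes of the instance and the query.

For a differentiable order-convex function, (3) holds with $\lambda\equiv0$ and $g$ the tangent at $x$, rounded and lowered slightly if necessary. Oracles for the $f_i^j$ give one for $F$: add their level functions, and among the answers for block $j$ take the one with the largest value at $x$.

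DEFINITION 3. A continuous function $\varphi:[0,1]^d\to[0,1]$ is *piecewise polynomial* if finitely many rational hyperplanes, each meeting $(0,1)^d$, cut $(0,1)^d$ into open *chambers* on each of which $\varphi$ is a polynomial with rational coefficients. It is *piecewise linear* if these polynomials are affine. A hyperplane is *mixed* if its normal has both a positive and a negative entry.

Let $x\in(0,1)^d$ lie on exactly one of the hyperplanes, and let $\alpha,\beta$ be the gradients at $x$ of the two adjacent polynomials. By continuity, $\alpha-\beta$ is a multiple of the normal. The first-order term of $\varphi(x+v)-\varphi(x)$ is therefore either $\max\{\alpha^Tv,\beta^Tv\}$ or $\min\{\alpha^Tv,\beta^Tv\}$. If it is the minimum and $\alpha\ne\beta$, we say that $\varphi$ has a *concave crease* at $x$.

DEFINITION 4. A *threshold* is a rational inequality $c^Tx\le\gamma$ with $0\ne c\ge0$. The function $\varphi$ is *order-convex between thresholds* if there is a finite list of thresholds such that $\varphi$ is convex on every segment whose endpoints are comparable and satisfy the same thresholds.

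DEFINITION 5. Let $\Phi$ be a fixed finite set of isotone piecewise polynomial functions. A *$\Phi$-system* is a system (1) in which each $f_i^j$ is either a rational isotone affine function or has the form $\varphi(z_{l_1},\dots,z_{l_d})$ with $\varphi\in\Phi$. The problem $Z(\Phi)$ is as follows: given a $\Phi$-system and a rational $\varepsilon>0$, distinguish the case $T(0)\ne\emptyset$ from the case $T(\varepsilon)=\emptyset$.

## 3. Complexity Properties

We begin with a property of linear Z-systems. A *rule* is a pair $(j,g)$, where $j$ is an index and $g$ is a rational isotone affine function on $R^n$. Given finitely many rules, let $G_j$ be the maximum of the functions paired with $j$, or $-\infty$ if there are none.

LEMMA 1. *Given finitely many rules and a rational $b\in B$, there is a nondecreasing path $y:[0,1]\to R^n$ with $y(0)=b$ such that*

*(a) $y(s)\le b\vee G(y(s))$ for all $s$;*

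*(b) either $y(1)\ge G(y(1))$ or $y(1)\notin B$.*

*The path has Lipschitz constant $2^{\rm poly}$ and can be evaluated at rational $s$ in polynomial time.*

*Proof.* For $\tau\ge0$ consider the polyhedron $\{y\ge b: y\ge G(y)-\tau e\}$. Let $\tau_0$ be the least $\tau\ge0$ for which it is nonempty, and $\tau_1$ the least $\tau\ge0$ for which it contains $b$. For $\tau\ge\tau_0$ it has a least element $Y(\tau)$, and

$$Y(\tau)=b\vee\big(G(Y(\tau))-\tau e\big).$$

This is [8, Theorem 2], and it also follows from the argument after Definition 1. Linear programming gives $\tau_0$ and $Y(\tau)$. Each $Y_j$ is the optimal value of a parametric linear program, so it is continuous and piecewise affine, with slopes bounded by $2^{\rm poly}$. The path first follows $Y(\tau)$ as $\tau$ decreases from $\tau_1$ to $\tau_0$. If $\tau_0=0$, we are done.

Suppose $\tau_0>0$ and put $\hat y=Y(\tau_0)$. Let $(j_r,g_r)$ be the rules with $g_r(\hat y)=\hat y_{j_r}+\tau_0$. No $v\ge0$ satisfies $v_{j_r}>\nabla g_r^Tv$ for all $r$, since a small step along $v$ would allow $\tau_0$ to decrease. By Ville's theorem of the alternative there are $\mu_r\ge0$, not all zero, with

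$$\sum_r\mu_r(e^{j_r}-\nabla g_r)\le0. \tag{4}$$

Let $\pi_j=\sum_{j_r=j}\mu_r$ and $J=\{j:\pi_j>0\}$. For $j\in J$ put $\bar g_j=\pi_j^{-1}\sum_{j_r=j}\mu_rg_r$, and let $P=(\partial\bar g_j/\partial y_l)_{j,l\in J}$. Then $P\ge0$, and (4) gives $\pi_J^TP\ge\pi_J^T$. Hence $P$ has spectral radius at least one. By the Perron-Frobenius theorem, the system $Pv\ge v$, $v\ge0$, $e^Tv=1$ is feasible. Find a solution by linear programming and extend it by zeros.

Continue the path along $\hat y+\theta v$, $0\le\theta\le2n$. It ends outside $B$. For $j\in J$,

$$G_j(\hat y+\theta v)\ge\bar g_j(\hat y+\theta v)\ge\hat y_j+\tau_0+\theta v_j.$$

The other coordinates do not move, and $G$ is isotone. Thus (a) continues to hold. □

Ordinary cutting plane methods do not apply to order-convex maps, because a tangent taken at a point not comparable with $z(0)$ may cut off $z(0)$. We take tangents only inside a box known to lie below $z(0)$. Either the box contains a point with a smaller residual, or the tangents prove that the box can be enlarged.

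THEOREM 1. *Let $F$ be isotone with a tangent oracle with parameters $k$ and $L$, and let $0<\varepsilon<1$. There is a deterministic algorithm that either correctly reports $T(0)=\emptyset$, or returns $a\in T(\varepsilon)$ such that $a\le z$ for all $z\in T(0)$. Its running time is polynomial in $n$, $k$, $\log(L/\varepsilon)$ and the size of the instance.*

*Proof.* We use the ellipsoid method in the following form [13, Theorem 3.2.1]. Given $\nu\in(0,1)$, it proposes dyadic points whose number and lengths are polynomial in $n$ and $\log(1/\nu)$. If each point is answered by a linear inequality that it violates, then the part of $[0,1]^n$ satisfying all the answers has volume less than $\nu$.

Call a point *safe* if it lies below every element of $T(0)$. Let $\delta$ be the largest power of two not exceeding $\varepsilon/8$, and let $\lceil y\rceil$ denote $y$ rounded up to the grid $\delta\mathbb Z^n$. The algorithm maintains $a,b\in B$ and $t\le L$ such that

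$$a\le b,\quad \lambda(a)=\lambda(b),\quad a\in T(t),\quad b \text{ is a safe grid point}. \tag{5}$$

Initially $a=b=0$ and $t=L$. If $t\le\varepsilon$, it returns $a$. Otherwise it performs the following round.

*Step 1: search the box.* Put $r=t/(8(L+1))$ and run the ellipsoid method with $\nu=r^n$. Answer a proposed point $u\notin[0,1]^n$ by a violated facet inequality. For $u\in[0,1]^n$, put $x_j=a_j+(b_j-a_j)u_j$ and obtain $g_1,\dots,g_n$ from the oracle at $x$, with $\eta=t/8$.

If $x_j\ge g_j(x)-5t/8$ for every $j$, then $x\in T(3t/4)$. In this case replace $(a,t)$ by $(x,3t/4)$ and end the round. Otherwise choose a violating $j$, record the rule $(j,g_j)$, and answer with the inequality $z_j\ge g_j(z)-5t/8$, written in terms of $u$.

Suppose every proposal is answered, and let $G$ be formed from the rules recorded in this round. Then

$$\text{no } z \text{ with } a\le z\le b \text{ satisfies } z\ge G(z)-(t/2)e. \tag{6}$$

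Otherwise all $u\in[0,1]^n$ within distance $r$ of a preimage of $z$ would satisfy the answers, and these points have volume at least $r^n$.

Let $U=\{y\in B:y\ge b,\ \lambda(y)=\lambda(b)\}$. Every queried $x$ is linked to $a$ and to every point of $U$. By (3),

$$a\ge G(a)-te,\qquad G(y)\le F(y)\ \text{ for } y\in U. \tag{7}$$

*Step 2: enlarge the box.* Take the path of Lemma 1 for the point $b$ and the rules $(j,g-t/4)$. We claim that if $y\in U$ is safe and $y'$ is a point of the path with $\|y'-y\|\le t/(8L)$, then $\lceil y'\rceil$ is safe. Indeed, let $z\in T(0)$. If $y'_j>b_j$, then Lemma 1(a) and (7) give

$$y'_j\le G_j(y')-t/4\le G_j(y)-t/8\le F_j(y)-t/8\le z_j-\delta.$$

If $y'_j=b_j$, rounding does not change this coordinate. This proves the claim.

The points of the path in $U$ form an initial segment, starting at the safe point $b$. Applying the claim in small steps shows that all of them are safe. There are two cases.

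If the endpoint is not in $U$, bisection finds path points $y\in U$ and $y'\notin U$ with $\|y'-y\|\le t/(8L)$. Then $b'=\lceil y'\rceil$ is safe and lies outside $U$.

If the endpoint $y$ is in $U$, then $b'=\lceil y\rceil$ is safe, and $y\ge G(y)-(t/4)e$ by Lemma 1(b). Since $G$ is convex, (7) shows that $z=a+\frac23(y-a)$ satisfies $z\ge G(z)-(t/2)e$. By (6), $z\not\le b$. Hence

$$b'_j-a_j>\tfrac32(b_j-a_j)\quad\text{for some } j. \tag{8}$$

In both cases $b'\ge b$. If $b'\notin B$, report $T(0)=\emptyset$, which is correct because $b'$ is safe. If $b'\in B$ and $\lambda(b')>\lambda(b)$, restart with $a=b=b'$ and $t=L$. Otherwise $b'\in U$, so (8) holds, and we replace $b$ by $b'$. Each update preserves (5).

*Running time.* There are at most $k$ restarts. Between restarts, $a$ and $t$ are updated $O(\log(L/\varepsilon))$ times. While they are fixed, $b$ only increases. After (8) has held once for an index $j$, we have $b_j-a_j\ge\delta$, since $b$ moves on the grid. So (8) holds for that index $O(\log(1/\delta))$ times. In all there are $O((k+1)n\log^2(L/\varepsilon))$ rounds.

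The point $b$ stays on the grid, and rules are discarded after each round. Each update lengthens the dyadic coordinates of $a$ by at most the length of a proposed point plus $O(\log(1/\delta))$ bits. Thus all numbers have polynomial length, and each round takes polynomial time. □

Theorem 1 concerns the inequalities (1). The next result locates complementary solutions.

THEOREM 2. *Let $F$ and $\varepsilon$ be as in Theorem 1.*

*(a) Given also $0<\gamma<1$, one can either correctly report $T(0)=\emptyset$, or find $s\in(0,\varepsilon]$ and a point within distance $\gamma$ of the least solution $z(s)$ of GCP$(F-se)$. The time is polynomial in $\log(1/\gamma)$ and the quantities of Theorem 1.*

*(b) If $F$ is order-convex on $B$ and $T(-\sigma)\ne\emptyset$ for some $\sigma>0$, then the point of Theorem 1 satisfies $\|a-z(0)\|\le\varepsilon/\sigma$.*

*Proof.* (a) Let $M$ be the least power of two with $M\ge n/\gamma$, and put $\eta=\varepsilon/M$. For $0\le i\le M$, let $x^i$ be the output of Theorem 1 for $F-i\eta e$ with tolerance $\eta$. If the run for $i=0$ reports emptiness, stop. Otherwise $T(\eta)\neq\emptyset$, so every run returns a point, and

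$$x^{i+1}\le z((i+1)\eta)\le x^i.$$

We have $e^T(x^0-x^M)\le n$. Bisect the range of indices, always keeping a half over which $e^Tx^i$ falls least. After $O(\log M)$ runs we have an $i$ with $e^T(x^i-x^{i+1})\le n/M\le\gamma$. Return $x^i$ and $s=(i+1)\eta$.

(b) The points $z(\varepsilon)\le z(-\sigma)$ are comparable. By order-convexity, $(\sigma z(\varepsilon)+\varepsilon z(-\sigma))/(\sigma+\varepsilon)$ belongs to $T(0)$. Hence $z(\varepsilon)\le a\le z(0)\le z(\varepsilon)+(\varepsilon/\sigma)e$. □

COROLLARY 1. *Suppose each $f_i^j$ has the form $Q$ or $\min\{Q,c\}$, where $c$ is rational and $Q$ is a rational polynomial, given by its monomials with exponents in unary. Suppose the coefficients of $Q$ other than the constant term are nonnegative. Then the tasks of Theorems 1 and 2(a) take time polynomial in the input size and the number of bits of accuracy.*

*Proof.* The Hessian of $Q$ is nonnegative on $B$, so $Q$ is order-convex and its tangents satisfy (3). For $\min\{Q,c\}$, use the indicator of $Q(x)>c$ as level function. Return the tangent of $Q$ at level 0 and the constant $c$ at level 1. Then $k\le\sum_jm_j$ and $L=2^{\rm poly}$. □

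REMARKS: If there are no minima and the constant terms are nonnegative too, the substitution $z_j=\exp u_j$ makes these systems convex. A negative constant, as in $z_1\ge z_2-\frac12$, defeats that substitution. The margin $\sigma$ in Theorem 2(b) would be difficult to remove. Without it, approximating $z(0)$ is at least as hard as deciding the sign of an integer given by an arithmetic circuit [11].

We turn to the converse. First, Definition 4 is reduced to two local conditions.

THEOREM 3. *Let $\varphi$ be isotone and piecewise polynomial. Then the following are equivalent.*

*(a) $\varphi$ is order-convex between thresholds.*

*(b) The Hessian of $\varphi$ is copositive at every point of every chamber, and $\varphi$ has no concave crease on a mixed hyperplane.*

*If they hold, $\varphi$ has a tangent oracle whose parameters depend only on $\varphi$.*

*Proof.* (a)→(b): A failure of copositivity persists on an open set. A concave crease persists on a relatively open part of its hyperplane, and a mixed hyperplane is not the boundary of a threshold. So if (b) fails, it fails at a point that lies on the boundary of no threshold in the list. Near this point $\varphi$ is not convex along some nonnegative direction. For a crease, take $e^i$ with $\alpha_i\ne\beta_i$. This contradicts (a).

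(b)→(a): Use as thresholds the hyperplanes of Definition 3 that are not mixed. They meet the open cube, so each has $\gamma>0$. Fix $x\in[0,1]^d$, and let $C$ be the convex set of points of the cube that satisfy the same thresholds as $x$. For small $\tau>0$, the point $(1-\tau)x$ lies in $C$ and on no threshold boundary. Hence $C$ has nonempty interior. Choose a chamber $A\subset C$ whose closure contains $x$, and let $Q$ be the polynomial on $A$.

Let $y\in C$ be comparable with $x$. For $0<\tau<1$ and $u\in A$, put
$$x^\tau=(1-\tau)x+\tau u,\qquad y^\tau=(1-\tau)y+\tau u.$$
Then $x^\tau\in A$, and the segment from $x^\tau$ to $y^\tau$ lies in the interior of $C$. It therefore crosses only mixed hyperplanes, and for almost every $u$ it crosses them one at a time. Its endpoints are comparable, so by (b) $\varphi$ is convex on it. Letting $\tau\to0$ shows that $\varphi$ is convex on the segment from $x$ to $y$, and that

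$$\varphi(y)\ge\varphi(x)+\nabla Q(x)^T(y-x).$$

This proves (a). It also gives the oracle, with $\lambda(x)$ the number of thresholds violated by $x$. Indeed, linked points violate the same thresholds, and $\nabla Q(x)\ge0$ because $\varphi$ is isotone. □

DEFINITION 6. A *network* on $[0,X]$ is a finite sequence of functions of $\xi\in[0,X]$, called nodes. The first node is $\xi$. Each later node is either a maximum of finitely many rational isotone affine functions of earlier nodes, or $\varphi$ applied to earlier nodes whose values lie in $[0,1]$.

Repeated folding gives short linear descriptions of curved objects, as in Ben-Tal and Nemirovski [2] and Yarotsky [19]. Those constructions use coefficients of both signs. The next lemma folds with isotone operations only, by storing the folded quantity as the difference of two nodes.

LEMMA 2. *Let $a$, $p>0$ and $X>0$ be rational, and put $c=a-p/2$. Let $N\ge1$ be the least integer with $W=2^{N-1}p\ge X+|c|$. For rational $0<\kappa\le1/(4W)$, a network with $O(N)$ nodes and no use of $\varphi$ computes*

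$$E(\xi)=\xi+\kappa\big(\xi^2-\operatorname{dist}(\xi,a+p\mathbb Z)^2\big)\qquad(0\le\xi\le X). \tag{9}$$

*The same holds for $-1/(4W)\le\kappa<0$ if maxima are replaced by minima.*

*Proof.* Put $\omega_i=2\kappa W^2/4^i$, $s_0=(\xi-c)/W$ and $\mu_0=\xi+\kappa(2c\xi-c^2)$. The functions $u_0=\mu_0+\omega_0s_0$ and $v_0=\mu_0-\omega_0s_0$ are affine in $\xi$, with slopes at least $1-4|\kappa|W\ge0$. Define

$$u_{i+1}=\max\{u_i,v_i\}-\tfrac38\omega_i,\qquad v_{i+1}=\tfrac12(u_i+v_i)+\tfrac18\omega_i,$$

with the minimum in place of the maximum if $\kappa<0$. Write $u_i=\mu_i+\omega_is_i$ and $v_i=\mu_i-\omega_is_i$. For either sign of $\kappa$, the extremum equals $\mu_i+\omega_i|s_i|$. Therefore

$$s_{i+1}=2|s_i|-1,\qquad \mu_{i+1}=\mu_i+\tfrac12\omega_i|s_i|-\tfrac18\omega_i.$$

It follows that $\mu_i+\frac12\omega_is_i^2$ does not depend on $i$. At $i=0$ it equals $\xi+\kappa\xi^2$.

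As a function of $s_0\in[-1,1]$, the quantity $s_N$ takes the values $1$ and $-1$ alternately at the multiples of $2^{1-N}$, and is affine between them. So $|s_N|$ is $2^N$ times the distance from $s_0$ to the odd multiples of $2^{-N}$. That is,
$$|s_N|=2^N\operatorname{dist}(\xi,a+p\mathbb Z)/W.$$
Hence the node $\mu_N=\frac12(u_N+v_N)$ equals (9). □

LEMMA 3. *Fix an isotone piecewise polynomial $\varphi$ that violates Theorem 3(b). Given rational $X\ge1$ and $\kappa_0>0$, one can construct in polynomial time a rational $\kappa\in(0,\kappa_0]$ and a network with a node $h$ such that*

$$|h(\xi)-\xi+\kappa\xi^2|\le\kappa/8\qquad(0\le\xi\le X). \tag{10}$$

*If copositivity fails, $\varphi$ is used only once.*

*Proof.* Suppose copositivity fails. There are a rational point $\bar x$ in a chamber and a rational $v\ge0$ such that $\chi(\tau)=\varphi(\bar x+\tau v)$ has $\chi''(0)<0$. Since $\chi$ is nondecreasing, $\chi'(0)>0$. For a small rational $\rho>0$, put

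$$h(\xi)=\frac{\varphi(\bar x+\rho\xi v)-\varphi(\bar x)}{\rho\chi'(0)},\qquad \kappa=-\frac{\rho\chi''(0)}{2\chi'(0)}.$$

By Taylor's theorem, the left side of (10) is $O(\rho^2X^3)$. It suffices to take $\rho$ to be a small constant times $\min\{\kappa_0,X^{-3}\}$.

Now suppose $\varphi$ has a concave crease on a mixed hyperplane. Choose a rational point $\bar x$ of the crease, with gradients $\alpha,\beta\ge0$. There are indices $i,l$ with $\alpha_i>\beta_i$ and $\alpha_l<\beta_l$. Put

$$S=\frac{\alpha_i}{\alpha_i-\beta_i}+\frac{\alpha_l}{\beta_l-\alpha_l},\qquad \theta=\frac{\alpha_i}{S(\alpha_i-\beta_i)},\qquad \theta'=\theta-\frac1S,$$

so that $0\le\theta'<\theta\le1$. Let
$$\psi(u,v)=\min\{\theta u+(1-\theta)v,\ \theta'u+(1-\theta')v\}.$$
For $|u|,|v|\le K$ and $\rho K$ small,

$$\frac1{\rho S}\left[\varphi\Big(\bar x+\frac{\rho u\,e^i}{\alpha_i-\beta_i}+\frac{\rho v\,e^l}{\beta_l-\alpha_l}\Big)-\varphi(\bar x)\right]=\psi(u,v)+O(\rho K^2). \tag{11}$$

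We obtain an approximate minimum from $\psi$ by amplification, in the spirit of Moore and Shannon [14]. For an integer $M$ and $0\le r\le M$, put $y_{M,r}=u$ if $r\ge M(\theta+\theta')/2$, and $y_{M,r}=v$ otherwise. For $0\le r\le q<M$, put
$$y_{q,r}=\psi(y_{q+1,r+1},y_{q+1,r}).$$
All these values lie between $u$ and $v$. By induction, $y_{0,0}$ is at most the expectation of $y_{M,r}$ when $r$ is binomial with parameters $(M,\theta)$. The same is true for $(M,\theta')$. Hoeffding's inequality gives

$$0\le y_{0,0}-\min\{u,v\}\le|u-v|\exp\big(-M(\theta-\theta')^2/2\big). \tag{12}$$

Apply Lemma 2 with $a=0$, $p=\frac12$ and parameter $-\kappa$, where $\kappa=\min\{\kappa_0,1/(4W)\}$. The result is within $\kappa/16$ of $\xi-\kappa\xi^2$. Replace each minimum by the array in (12), and then each $\psi$ by the left side of (11). This yields a network.

After $u_0$ and $v_0$, all the exact operations are nonexpansive in the maximum norm, so the errors at most add. All values are bounded by $2^{\rm poly}$. We can therefore choose first $M$, and then $\log(1/\rho)$, polynomially large so that the total added error is at most $\kappa/16$. This gives (10). □

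We can now state the classification.

THEOREM 4. *Let $\Phi$ be a finite set of isotone piecewise polynomial functions.*

*(a) If every $\varphi\in\Phi$ is order-convex between thresholds, then $Z(\Phi)$ is solvable in polynomial time. So are the tasks of Theorems 1 and 2(a) for $\Phi$-systems.*

*(b) Otherwise $Z(\Phi)$ is NP-hard. If the Hessian of some $\varphi\in\Phi$ fails to be copositive at a point of a chamber, it is NP-hard even for systems in which all inequalities but one are linear.*

*Proof.* (a) By Theorem 3, a $\Phi$-system has a tangent oracle with $k=O(\sum_jm_j)$ and $L=2^{\rm poly}$. Apply Theorems 1 and 2(a).

(b) We use Simultaneous Incongruences, which Stockmeyer and Meyer proved NP-complete [12, Problem AN2]. Given pairs of positive integers $a_r\le p_r$, it asks for an integer $\xi$ with $\xi\not\equiv a_r\pmod{p_r}$ for every $r$. If such an integer exists, there is one in $[0,X]$, where $X=\prod_rp_r$.

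Let $W_r$ be the number in Lemma 2 for $(a_r,p_r,X)$, and put $\kappa_0=\min_r1/(4W_r)$. By Theorem 3, Lemma 3 applies to some $\varphi\in\Phi$ and yields $\kappa$ and $h$. Lemma 2 then yields nodes $E_r$ with this same $\kappa$. Add the nodes
$$H_r=\tfrac12(E_r+h)+\tfrac38\kappa.$$
Writing $d_r=\operatorname{dist}(\xi,a_r+p_r\mathbb Z)$, we have from (9) and (10)

$$\left|H_r(\xi)-\xi-\kappa\left(\tfrac38-\tfrac12d_r^2\right)\right|\le\kappa/16. \tag{13}$$

Introduce a variable for each node. Require each variable other than $\xi$ to be at least its defining expression in the earlier variables, writing a maximum as several inequalities. Require $\xi$ to be at least the variable of each $H_r$.

The arguments and values of $\varphi$ already lie in $[0,1]$. Give $\xi$ the range $[0,X]$, and give every remaining variable a range of size $2^{\rm poly}$ that contains the values of its node. Rescale these ranges to $[0,1]$ by increasing affine maps. The result is a $\Phi$-system of polynomial size.

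If an integer $\xi\in[0,X]$ satisfies all the incongruences, then every $d_r\ge1$, and (13) gives $H_r(\xi)\le\xi$. The values of the nodes at $\xi$ form a point of $T(0)$.

Conversely, take a point of $T(\varepsilon)$ and return to the original scale. Every defining expression is isotone and has Lipschitz constant $2^{\rm poly}$. By induction along the network, each variable is at least the value of its node at $\xi$, minus $2^{\rm poly}\varepsilon$. Hence $\xi\ge H_r(\xi)-K\varepsilon$ for all $r$, with $K=2^{\rm poly}$. Choose $\varepsilon=\kappa/(16K)$. Then (13) gives $d_r^2\ge\frac12$ for all $r$. Thus $d_r>\frac12$, and an integer nearest to $\xi$ satisfies all the incongruences.

The last assertion of (b) follows from the last assertion of Lemma 3. □

For piecewise linear data no tolerance is needed, just as in the linear case of [8].

THEOREM 5. *Let $\Phi$ be a finite set of isotone piecewise linear functions. If no member of $\Phi$ has a concave crease on a mixed hyperplane, then for $\Phi$-systems one can decide solvability of GCP$(F)$ and compute the least solution exactly in polynomial time. Otherwise solvability is NP-complete.*

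*Proof.* Solvability is equivalent to $T(0)\ne\emptyset$. The set $\{(z,t):0\le t\le1,\ z\in T(t)\}$ is a union of polytopes, one for each choice of a closed chamber for every use of $\Phi$. Each polytope has a description of polynomial size. This gives membership in NP, and Theorems 3 and 4(b) give hardness.

In the first case, let $D=2^{\rm poly}$ bound the denominators of the vertices of these polytopes. Apply Theorem 1 with $\varepsilon=1/(3D^3)$, and suppose it returns $a$. Write $(a,\varepsilon)$ as a convex combination of the vertices of one polytope. Vertices with $t>0$ have $t\ge1/D$, so their total weight is at most $D\varepsilon<1$. The normalized combination of the others gives a point $z'\in T(0)$ with $\|z'-a\|\le D\varepsilon$.

Hence $a\le z(0)\le z'$ and $\|z(0)-a\|\le1/(3D^2)$. Since $z(0)$ is a least element, $(z(0),0)$ is a vertex of each polytope containing it. Its coordinates therefore have denominators at most $D$, and continued fractions recover them from $a$. □

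REMARKS: The functions $x_1x_2$ and $\min\{x,\frac12\}$ are tractable, separately or together. The functions $x-x^2/2$ and $\min\{x_1,x_2\}$ each fall under Theorem 4(b). In particular, a vertical block Z-system with the single additional inequality $z_1\ge z_2-z_2^2/2$ has an NP-hard feasibility problem.

It also follows that $k$ cannot be replaced by $\log k$ in Theorem 1 unless P = NP. The piecewise linear interpolant of $x-x^2/2$ on $k$ equal intervals has a tangent oracle that runs in time polynomial in $\log k$ and the query size, and it lies below the function by at most $1/(8k^2)$.

## 4. Conclusions

The polynomial solvability of the GLCP with a vertical block Z-matrix extends to a class of nonconvex problems. Convexity along nonnegative directions is enough for approximation, provided that tangents are computable and values and slopes are exponentially bounded. It may even fail at polynomially many known thresholds. If the map is order-convex and the system is strictly feasible, the least solution itself is approximated, at a cost polynomial in the logarithms of the inverse accuracy and the inverse margin.

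For a fixed finite set of isotone piecewise polynomial functions with polyhedral pieces, used together with linear Z-inequalities, there are exactly two obstructions to polynomial time if P $\ne$ NP. One is negative curvature in a nonnegative direction. The other is a concave crease whose normal has entries of both signs. In input-output terms, capacity limits and finitely many quantity discounts can be handled efficiently, while one smooth economy of scale makes high accuracy NP-hard.

Theorem 1 permits curved thresholds, but the classification has been proved only for polyhedral pieces. Its extension to all isotone semialgebraic functions remains open.

## References

1. A. Adjé, S. Gaubert and E. Goubault, Computing the Smallest Fixed Point of Order-Preserving Nonexpansive Mappings Arising in Positive Stochastic Games and Static Analysis of Programs, *Journal of Mathematical Analysis and Applications* **410**: 227–240 (2014).
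2. A. Ben-Tal and A. Nemirovski, On Polyhedral Approximations of the Second-Order Cone, *Mathematics of Operations Research* **26**: 193–205 (2001).
3. M. Bodirsky and M. Mamino, Tropically Convex Constraint Satisfaction, *Theory of Computing Systems* **62**: 481–509 (2018).
4. R. Chandrasekaran, A Special Case of the Complementary Pivot Problem, *Opsearch* **7**: 263–268 (1970).
5. C. Comin, Explicit Strongly Polynomial Bounds for Mean-Payoff and Parity Games, arXiv:2612.09645 (2026).
6. R.W. Cottle and G.B. Dantzig, A Generalization of the Linear Complementarity Problem, *Journal of Combinatorial Theory* **8**: 79–90 (1970).
7. A.A. Ebiefung and M.M. Kostreva, The Generalized Leontief Input-Output Model and Application to the Choice of New Technology, *Annals of Operations Research* **44**: 161–172 (1993).
8. A.A. Ebiefung and M.M. Kostreva, The Generalized Linear Complementarity Problem: Least Element Theory and Z-Matrices, *Journal of Global Optimization* **11**: 151–161 (1997).
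9. J. Esparza, S. Kiefer and M. Luttenberger, Computing the Least Fixed Point of Positive Polynomial Systems, *SIAM Journal on Computing* **39**: 2282–2335 (2010).
10. K. Etessami, A. Stewart and M. Yannakakis, Polynomial Time Algorithms for Branching Markov Decision Processes and Probabilistic Min(Max) Polynomial Bellman Equations, *Mathematics of Operations Research* **45**: 34–62 (2020).
11. K. Etessami and M. Yannakakis, Recursive Markov Chains, Stochastic Grammars, and Monotone Systems of Nonlinear Equations, *Journal of the ACM* **56**: Article 1 (2009).
12. M.R. Garey and D.S. Johnson, *Computers and Intractability*, Freeman, San Francisco, 1979.
13. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
14. E.F. Moore and C.E. Shannon, Reliable Circuits Using Less Reliable Relays, *Journal of the Franklin Institute* **262**: 191–208 (1956).
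15. J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
16. J.S. Pang, On a Class of Least-Element Complementarity Problems, *Mathematical Programming* **16**: 111–126 (1979).
17. P.M. Pardalos and S.A. Vavasis, Quadratic Programming with One Negative Eigenvalue Is NP-Hard, *Journal of Global Optimization* **1**: 15–22 (1991).
18. A. Tamir, Minimality and Complementarity Properties Associated with Z- and M-functions, *Mathematical Programming* **7**: 17–31 (1974).
19. D. Yarotsky, Error Bounds for Approximations with Deep ReLU Networks, *Neural Networks* **94**: 103–114 (2017).
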